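# Optimal Sample Complexity of Proper and Improper Learning of Node Thresholds in Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labeled configuration pairs are needed to PAC learn a threshold dynamical system on a known graph with $n$ nodes. The upper and lower bounds of Adiga et al. (2019) differ by a factor logarithmic in the average degree. We close this gap on every graph: the sample complexity is $\Theta((n+\ln(1/\delta))/\epsilon)$, and an efficient improper learner attains it. Our main results show that the answer changes for proper learners, which must output thresholds. On every graph, $n$ must be replaced by $\sum_v\ln(d(v)+3)$ once $\epsilon\le 2^{-d_{\max}}$, where $d(v)$ is the degree of $v$ and $d_{\max}$ is the maximum degree. For several families we find the proper sample complexity at all accuracies. For example, $n$ is replaced by $n\ln\min\{n,1/\epsilon\}$ on almost all graphs, and by $n\ln\min\{n,\ln(1/\epsilon)\}$ on the complete graph. We also show that the VC dimension is at most $\lfloor 3n/2\rfloor$, with equality for almost all graphs.

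## 1. Introduction

Threshold rules are a standard description of how behavior spreads through a network (Granovetter, 1978). In a **synchronous dynamical system** (SyDS) with such rules, each node of a graph holds a bit. At every step, a node takes the value 1 exactly when the number of 1's in its closed neighborhood reaches its threshold.

Adiga et al. (2019) studied the PAC learnability of these systems when the graph is known. An example is a pair of configurations, and its label says whether the second is the successor of the first. Their main bounds place the sample complexity between
$$\Omega\Big(\frac{n+\ln(1/\delta)}{\epsilon}\Big)\quad\text{and}\quad\frac{n\ln(d_{\rm avg}+3)+\ln(1/\delta)}{\epsilon},$$
where $d_{\rm avg}$ is the average degree. We show that which bound is correct depends on whether the learner is **proper**, that is, required to return a threshold for each node.

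**Summary of results.** Throughout, $n\ge2$ and $0<\epsilon,\delta\le 1/100$. In each row of Table 1 we prove that the sample complexity is $\Theta((\Phi+\ln(1/\delta))/\epsilon)$.

*Table 1.* Tight sample complexity bounds.

| Learner | Graph | $\Phi$ |
|---|---|---|
| unrestricted | any | $n$ |
| proper | any, when $\epsilon\le2^{-d_{\max}}$ | $\sum_v\ln(d(v)+3)$ |
| proper | any two nodes have $O(1)$ common neighbors | $\sum_v\ln(2+\min\{d(v),1/\epsilon\})$ |
| proper | $G(n,p)$, $p\le1/2$, with high probability | $n\ln(2+\min\{np,1/\epsilon\})$ |
| proper | complete | $n\ln(2+\min\{n,\ln(1/\epsilon)\})$ |

1. **Upper bound**: We give a bound for all consistent proper learners on any graph (Theorem 1). It improves both the counting bound and the VC bound when many nodes share a neighborhood.

2. **Lower bounds**: We give two bounds for all proper learners on any graph (Theorem 2). Together with Theorem 1, they yield the last four rows of the table (Theorem 3). Thus properness can cost a factor $\Theta(\log n)$ in examples, even with unlimited computation.

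3. **VC dimension**: The VC dimension never exceeds $\lfloor3n/2\rfloor$, and almost all graphs attain this value (Theorem 4). Adiga et al. gave a linear upper bound for complete graphs, while their counting argument gives $O(n\ln(d_{\rm avg}+3))$ in general.

4. **Efficient learning**: The first row is attained in polynomial time (Theorem 5). Adiga et al. proved that efficient proper learning is impossible unless **NP** = **RP**, and asked whether the hardness is representation independent. It is not.

The proper-learning bounds are the main contribution. Items 3 and 4 adapt known arguments about boxes.

**Related work.** The closest later work is that of Qiu et al. (2024b), who study the multiclass problem of predicting successors, also on multilayer networks. For one layer, they give an efficient learner using $O((n/\epsilon)\ln(n/\delta))$ examples and show that the Natarajan dimension is $n$. The latter raises the lower bound $\lfloor n/4\rfloor$ of Adiga et al. on the VC dimension to $n$. Qiu et al. (2024a) and Chistikov et al. (2026) treat the different problem in which the graph is unknown.

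For general classes, Hanneke (2016a) found the optimal sample complexity of unrestricted learning. Bousquet et al. (2020), building on Daniely & Shalev-Shwartz (2014), constructed classes on which proper learners lose a factor $\ln(1/\epsilon)$. Their lower bound for arbitrary classes adds at most $\ln(1/\epsilon)$ to the VC dimension, so it does not give the products in Table 1. From these two papers we take the idea of hiding the target by deleting from a fixed distribution the few examples that contradict it.

The count in Theorem 4 is the one used for cubes and products of intervals by Despres (2014) and Gómez Gómez & Kaufmann (2021). The learner in Theorem 5 is the closure algorithm, whose optimality for intersection-closed classes is known (Auer & Ortner, 2007; Darnstädt, 2015; Hanneke, 2016b). We analyze it by the stable compression argument of Bousquet et al.

## 2. Preliminaries

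**The dynamical system model.** Let $G(V,E)$ be an undirected graph on $n$ nodes. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and put $[k]=\{1,\dots,k\}$. A **configuration** is identified with the set $C\subseteq V$ of nodes in state 1. Its **score** at $v$ is $s_v(C)=|C\cap N[v]|$.

**Threshold functions.** The hypothesis space is $H=\prod_v\{0,\dots,d(v)+2\}$. Under $t\in H$, the **successor** of $C$ is
$$F_t(C)=\{v: s_v(C)\ge t_v\}.$$
The map $F_t$ is monotone with respect to inclusion.

**Positive and negative examples.** An example is a pair $(C,D)$ of configurations, and its score at $v$ is $s_v(C)$. We say that $t$ **accepts** it, or labels it positive, if $F_t(C)=D$. Otherwise $t$ **rejects** it, or labels it negative. For a set $P$ of examples, let
$$a_v(P)=\max\{s_v(C):(C,D)\in P,\ v\notin D\},\qquad b_v(P)=\min\{s_v(C):(C,D)\in P,\ v\in D\},$$
with default values $-1$ and $d(v)+2$ respectively. Then $t$ accepts all of $P$ if and only if $a_v(P)<t_v\le b_v(P)$ for all $v$.

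**Graph parameters.** Nodes $u$ and $v$ are **twins** if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation, and $\tau(v)$ denotes the size of the class of $v$. Twins have equal degrees, and their scores differ by at most 1 in every configuration. The **private degree** of $w$ is
$$\rho(w)=\min_{u,v\in V\setminus\{w\}}\big|N[w]\setminus(N[u]\cup N[v])\big|,$$
where $u=v$ is allowed. We abbreviate $\lambda=\ln(1/\epsilon)$.

**PAC model definitions.** A learner, possibly randomized, receives independent examples from an unknown distribution, labeled by an unknown $t\in H$. It must return, with probability at least $1-\delta$, a classifier of error at most $\epsilon$. The least sample size for which some learner does so for all targets and distributions is $\mathcal M(\epsilon,\delta)$. If the output must lie in $H$, the least size is $\mathcal M_{\rm prop}(\epsilon,\delta)$.

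Let $\Pi(m)$ be the largest number of labelings that $H$ induces on at most $m$ examples, and let $\mathrm{VC}(H)$ be the VC dimension. Implicit constants are absolute unless stated otherwise. We use two classical results.

**Lemma 1** (Blumer et al., 1989; Ehrenfeucht et al., 1989).

*(a) If $m\ge8/\epsilon$, the probability that some $h\in H$ of error greater than $\epsilon$ is consistent with $m$ random examples is at most $2\,\Pi(2m)\,2^{-\epsilon m/2}$.*

*(b) If $\mathrm{VC}(H)\ge2$, then $\mathcal M(\epsilon,\delta)=\Omega((\mathrm{VC}(H)+\ln(1/\delta))/\epsilon)$.*

The next lemma restates a result of Qiu et al. (2024b) for configuration pairs.

**Lemma 2.** *For every graph, $\mathrm{VC}(H)\ge n$.*

**Proof:** Take a depth-first search forest, so that adjacent nodes are always ancestor and descendant. Let $C_v$ be the path from the root of $v$'s tree to $v$, and put $t_v=s_v(C_v)$. For $u\neq v$, we have $s_v(C_u)>t_v$ if $u$ is a descendant of $v$, and $s_v(C_u)<t_v$ otherwise. Hence raising $t_v$ by one affects the successor of $C_u$ only for $u=v$. The $n$ examples $(C_v,F_t(C_v))$ are therefore shattered. □

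Consequently,
$$\mathcal M_{\rm prop}(\epsilon,\delta)\ge\mathcal M(\epsilon,\delta)=\Omega\big((n+\ln(1/\delta))/\epsilon\big).\tag{1}$$

## 3. Bounds on the Sample Complexity

**Upper bound.** We count labelings of a sample instead of threshold vectors. Define
$$U=\sum_{v\in V}\ln\Big(2+\min\Big\{d(v),\ \frac1\epsilon,\ \frac{\lambda\,d(v)}{\tau(v)}\Big\}\Big).$$

**Theorem 1.** *On every graph, every consistent proper learner succeeds with $m\ge\frac4\epsilon\big(13U+\ln(2/\delta)\big)$ examples.*

**Proof:** We first show that, for all $M$,
$$\ln\Pi(M)\le13U+\epsilon^2M.\tag{2}$$

Give a node type 1, 2 or 3 according to the first of the three terms that attains its minimum in $U$. Twins have the same type. A twin class of type 3, with size $\tau$ and degree $d$, has $d\ge1$ and $\tau>\lambda$. For each such class, fix a representative $z$. Split $\{0,\dots,d+1\}$ into at most $\lceil\tau/\lambda\rceil\le2\tau/\lambda$ intervals, each containing at most $w$ integers, where
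$$w=\Big\lceil\frac{d+2}{\lceil\tau/\lambda\rceil}\Big\rceil\le1+\frac{3\lambda d}{\tau}.$$

Fix a set $X$ of at most $M$ examples. Let $t\in H$, and let $T\subseteq X$ be the set it accepts. We encode $T$ by a small subset $P\subseteq T$ and one integer per node. The subset is chosen as follows.

- For each node $v$ of type 2, include at most two examples that ensure $a_v(P)=a_v(T)$ and $b_v(P)=b_v(T)$.
- For each class of type 3 and each of its intervals, include one example of $T$ whose score at $z$ is in that interval, if there is one.

If $n_2$ nodes have type 2, then $|P|\le Q:=2n_2+2n/\lambda$.

Write $a_v=a_v(P)$ and $b_v=b_v(P)$. We define a set $R_v$ of integers in the open interval $(a_v,b_v)$, depending only on $P$. For type 1, it contains all these integers. For type 2, it is empty. For type 3, it contains those within distance $w+1$ of $a_v$ or $b_v$.

We claim that if an example of $T$ has its score at $v$ in $(a_v,b_v)$, then that score is in $R_v$. This is immediate for types 1 and 2. For type 3, some example of $P$ has its score at $z$ in the same interval as the given example. Their scores at $v$ then differ by at most $(w-1)+2$. The claim follows because no example of $P$ has its score at $v$ in $(a_v,b_v)$.

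Now record $|\{s\in R_v:s<t_v\}|$ for each $v$. Since $a_v<t_v\le b_v$, this number and $P$ decide whether $s\ge t_v$ for every score $s$ that is in $R_v$ or outside $(a_v,b_v)$. By the claim, an example with any other score is not in $T$. So the encoding determines $T$.

The number recorded at $v$ has $|R_v|+1$ possible values. This is at most $d(v)+3$ for type 1, and equals 1 for type 2. For type 3 it is at most $2w+3\le(2+\lambda d/\tau)^3$. The product over all nodes is thus at most $e^{3U}$. The number of choices for $P$ is at most
$$\sum_{i\le Q}\binom Mi\le\epsilon^{-2Q}(1+\epsilon^2)^M\le\exp(4\lambda n_2+4n+\epsilon^2M).$$
Since $\lambda n_2\le U$ and $n\ln2\le U$, inequality (2) follows.

By Lemma 1(a) and $\epsilon\le1/100$, the failure probability is at most
$$2\exp\big(13U+2\epsilon^2m-\tfrac{\ln2}{2}\epsilon m\big)\le2\exp(13U-\epsilon m/4)\le\delta.\qquad\square$$

**Lower bound.** Define
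$$L_1=\sum_{v\in V}\ln\Big(2+\min\Big\{d(v),\frac{\lambda\,d(v)}{d_{\max}+1}\Big\}\Big),\qquad L_2=\sum_{v\in V}\ln\Big(2+\min\Big\{\rho(v),\frac1\epsilon\Big\}\Big).$$

**Theorem 2.** *On every graph,*
$$\mathcal M_{\rm prop}(\epsilon,\delta)=\Omega\Big(\frac{L_1+L_2+\ln(1/\delta)}{\epsilon}\Big).$$

A proper hypothesis assigns a successor to every configuration, so it cannot reject all doubtful pairs. We exploit this with distributions under which wrong guesses are penalized, while the sample says little about the right guess. The proof uses four lemmas. The first gives the statistical argument, and the others build the distributions.

A **test list** is a finite list of labeled examples, with repetitions allowed, carrying nonnegative weights of total at most 1. For $h,t\in H$, let $\mathrm{loss}(h,t)$ be the weight of the entries whose label agrees with $t$ and disagrees with $h$.

**Lemma 3.** *Fix a test list and a number $W>0$. Let $t$ be a random element of $H$ whose thresholds are all positive. Suppose that:*

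*(i) the entries whose label disagrees with $t$ always have weight at most $4\epsilon$;*

*(ii) for each fixed $h\in H$, there is a function $Y_h$ of $t$ with $\mathbb E\,e^{Y_h}\le4^n$ and $\mathrm{loss}(h,t)\ge2\epsilon(1-Y_h/W)$.*

*Then $\mathcal M_{\rm prop}(\epsilon,\delta)=\Omega((W+n+\ln(1/\delta))/\epsilon)$.*

**Proof:** Put the unused weight on the positive example $(\emptyset,\emptyset)$, which $t$ always accepts. This gives a probability distribution $\nu$ on labeled examples that does not depend on $t$. Let $\nu_t$ be $\nu$ conditioned on agreement with $t$. It is a valid distribution for the target $t$, and the error of $h$ under it is at least $\mathrm{loss}(h,t)$. By (i), $\nu_t\le\nu/(1-4\epsilon)\le e^{8\epsilon}\nu$ pointwise. By (ii) and Markov's inequality, every fixed $h$ satisfies
$$\Pr_t[\mathrm{loss}(h,t)\le\epsilon]\le\Pr_t[Y_h\ge W/2]\le4^ne^{-W/2}.$$

Let $\mathcal A$ be a successful proper learner using $m$ examples. Averaging also over its internal randomness, we get
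$$\frac12\le\mathbb E_t\Pr_{S\sim\nu_t^m}[\mathrm{loss}(\mathcal A(S),t)\le\epsilon]\le e^{8\epsilon m}\,\mathbb E_{S\sim\nu^m}\Pr_t[\mathrm{loss}(\mathcal A(S),t)\le\epsilon]\le e^{8\epsilon m}4^ne^{-W/2}.$$
Thus $W\le16\epsilon m+O(n)$. By (1), we also have $n+\ln(1/\delta)=O(\epsilon m)$. □

The next lemma finds, in any graph, groups of nodes whose scores can be raised together while affecting few other relevant nodes.

**Lemma 4.** *There are pairwise disjoint sets $S_1,\dots,S_r\subseteq V$, and pairwise disjoint sets $V_1,\dots,V_r\subseteq V$ each partitioned into groups, with the following properties. Write $S_{\le c}=S_1\cup\dots\cup S_c$.*

*(a) Each group $B\subseteq V_c$ has size $k\ge8$ and has a chain of configurations*
$$S_{\le c-1}=C^B_0\subset C^B_1\subset\dots\subset C^B_k\subseteq S_{\le c}$$
*along which the score of every $v\in B$ strictly increases.*

*(b) The set $Z_B=\{u\in V_c:s_u(C^B_k)>s_u(C^B_0)\}$ has at most $\lambda/2$ nodes.*

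*(c) The number $W=\sum_B(|B|-1)\ln|B|$ satisfies $L_1=O(W+n)$.*

**Proof:** Let $\beta=\min\{1,\lambda/(d_{\max}+1)\}$, so that $L_1=\sum_v\ln(2+\beta d(v))$. If $\beta d(v)\ge8^8$, define the *scale* $k(v)$ as the largest power of two $k$ with $k^8\le\beta d(v)$. Other nodes have no scale. Every scale satisfies $k\ge8$ and $k^8\le\lambda$. If $\Sigma$ is the sum of $\ln k(v)$ over the nodes with a scale, then $L_1\le8\Sigma+O(n)$.

For each scale $k$ that occurs, create $r_k=\lceil k^4/\beta\rceil\le2k^4/\beta$ colors. Number all the colors $1,\dots,r$. Make the following random choices independently.

- Each node of scale $k$ receives one of the $r_k$ colors of that scale, uniformly.
- Each node of $V$ joins at most one of the sets $S_c$. For a color $c$ of scale $k$, it joins $S_c$ with probability $1/(kr_k)$. These probabilities sum to at most $\frac18+\frac1{16}+\dots<1$.

Consider a node $v$ of scale $k$, and condition on its color $c$. Then $|N[v]\cap S_c|$ is binomial, with mean at least $\beta d(v)/(2k^5)\ge k^3/2\ge4k^2$. By Chebyshev's inequality, it is at least $k^2$ with probability at least $63/64$. In that event, let $A_v$ consist of the first $k^2$ nodes of $N[v]\cap S_c$ in a fixed order. Let $Z_v$ be the set of nodes of color $c$ in $\bigcup_{a\in A_v}N[a]$.

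Condition further on $S_1,\dots,S_r$. Each node other than $v$ has color $c$ with probability at most $1/r_k$, so
$$\mathbb E\,|Z_v\setminus\{v\}|\le k^2(d_{\max}+1)/r_k\le\lambda/k^2.$$
With conditional probability at least $2/3$, therefore, $|Z_v|\le1+3\lambda/k^2\le4\lambda/k^2$. Call $v$ *good* if $A_v$ exists and $|Z_v|\le4\lambda/k^2$. Each node with a scale is good with probability at least $1/2$. Fix an outcome in which the good nodes contribute at least $\Sigma/2$ to $\Sigma$.

For each color $c$, of scale $k$, divide its good nodes into groups of size $k$, discarding fewer than $k$ nodes. Let $V_c$ be the union of these groups. Since $k^8\le\beta n$, the number of nodes discarded at scale $k$ is at most $kr_k\le2k^5/\beta\le2n/k^3$. Discarded nodes thus contribute at most $\sum_k2n(\ln k)/k^3=O(n)$ to $\Sigma$. Hence $W\ge\Sigma/4-O(n)$, which proves (c).

For a group $B\subseteq V_c$ of size $k$, start with $C^B_0=S_{\le c-1}$. Obtain $C^B_i$ from $C^B_{i-1}$ by adding, for each $v\in B$, a node of $A_v\setminus C^B_{i-1}$. Such a node exists because earlier steps added at most $(i-1)k<k^2$ nodes of $S_c$. This proves (a). Finally, $Z_B\subseteq\bigcup_{v\in B}Z_v$, so $|Z_B|\le4\lambda/k\le\lambda/2$. □

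**Lemma 5.** $\mathcal M_{\rm prop}(\epsilon,\delta)=\Omega((L_1+\ln(1/\delta))/\epsilon)$.

**Proof:** Apply Lemma 4. If there are no groups, then $L_1=O(n)$ and (1) suffices. Otherwise we verify the hypotheses of Lemma 3, with $W$ as in Lemma 4(c).

*The target.* For each group $B$, of size $k$, independently choose a uniformly random bijection $\pi_B:B\to[k]$. Set $t_v=s_v(C^B_{\pi_B(v)})$ for $v\in B$, and $t_v=d(v)+2$ for nodes in no group. For $v\in V_c$ we have $s_v(S_{\le c-1})<t_v\le s_v(S_{\le c})$. So all thresholds are positive and, with $V_{\le c}=V_1\cup\dots\cup V_c$,
$$F_t(S_{\le c})=V_{\le c}\quad(0\le c\le r),\qquad F_t(C^B_i)\cap B=\pi_B^{-1}([i]).$$

*The list.* A group $B\subseteq V_c$ of size $k$ contributes:

- two positive entries, $(S_{\le c-1},V_{\le c-1})$ and $(S_{\le c},V_{\le c})$, each of weight $2\epsilon(k-1)(\ln k)/W$;
- for each $i\in[k-1]$ and each $J\subseteq Z_B$, the negative entry $(C^B_i,\,V_{\le c-1}\cup J)$, of weight $2\epsilon(\ln k)/W$.

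The total weight is at most $4\epsilon+2\epsilon\,2^{\lambda/2}\le4\epsilon+2\sqrt\epsilon<1$.

Suppose $h\in H$ accepts both positive entries of $B$. By monotonicity, $V_{\le c-1}\subseteq F_h(C^B_i)\subseteq V_{\le c}$. A node of $V_c\setminus Z_B$ has the same score in $C^B_i$ as in $S_{\le c-1}$, so it is not in $F_h(C^B_i)$. Therefore $h$ accepts exactly one negative entry of $B$ for each $i\in[k-1]$. Taking $h=t$ shows that the entries disagreeing with $t$ have weight $2\epsilon$. This gives (i).

*The loss.* Fix any $h\in H$, and let
$$I_B=\{i\in[k-1]:F_h(C^B_i)\cap B=\pi_B^{-1}([i])\}.$$
The entries of $B$ contribute at least $2\epsilon(k-1-|I_B|)(\ln k)/W$ to $\mathrm{loss}(h,t)$. This is clear if $h$ rejects a positive entry of $B$. Otherwise, for each $i\in[k-1]\setminus I_B$, it accepts a negative entry that $t$ rejects. Thus $\mathrm{loss}(h,t)\ge2\epsilon(1-Y_h/W)$, where $Y_h=\sum_B|I_B|\ln|B|$.

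It remains to bound $\mathbb E\,e^{Y_h}$. A set $I\subseteq[k-1]$ of size $a$ cuts $[k]$ into $a+1$ nonempty intervals, of lengths $g_0,\dots,g_a$. The event $I\subseteq I_B$ prescribes the preimage under $\pi_B$ of each interval. Hence
$$\Pr[I\subseteq I_B]\le\frac{g_0!\cdots g_a!}{k!}\le\frac{(k-a)!}{k!}\le\Big(\frac ek\Big)^a.$$
Here we used $g!\,g'!\le(g+g'-1)!$ for $g,g'\ge1$, and $k!/(k-a)!\ge(k!)^{a/k}\ge(k/e)^a$. It follows that
$$\mathbb E\,k^{|I_B|}\le\sum_{I\subseteq[k-1]}k^{|I|}\Pr[I\subseteq I_B]\le(1+e)^{k-1}\le4^k.$$
The groups are disjoint and their bijections are independent, so $\mathbb E\,e^{Y_h}\le4^n$. This gives (ii). □

This construction uses exponentially many negative entries per group, which is why $L_1$ involves $\ln(1/\epsilon)$. If the scores of two nodes can be varied separately, linearly many entries suffice.

**Definition 1.** Let $u\ne v$ and $1\le k\le\min\{\rho(u),\rho(v)\}$. For $0\le i,j\le k$, form $C_{uv}(i,j)$ from $N[u]\cup N[v]$ by deleting the first $k-i$ nodes of $N[u]\setminus N[v]$ and the first $k-j$ nodes of $N[v]\setminus N[u]$, in a fixed order. Put $o_u=d(u)+1-k$ and $o_v=d(v)+1-k$.

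These configurations grow with $i$ and $j$. For $C=C_{uv}(i,j)$,
$$s_u(C)=o_u+i,\qquad s_v(C)=o_v+j,\qquad s_w(C)\le d(w)+1-\rho(w)\quad(w\ne u,v).\tag{3}$$

**Lemma 6.** $\mathcal M_{\rm prop}(\epsilon,\delta)=\Omega((L_2+\ln(1/\delta))/\epsilon)$.

**Proof:** Let $\kappa(v)=\min\{\rho(v),\lfloor1/(8\epsilon)\rfloor\}$. Sort the nodes by decreasing $\kappa$, and pair the first with the second, the third with the fourth, and so on. The parameter $k$ of a pair is its smaller $\kappa$ value. Keep the pairs with $k\ge2$, and let $W$ be the sum of $\ln k$ over them. The sorting gives $\sum_v\ln\max\{1,\kappa(v)\}\le2W+\ln n$, so $L_2=O(W+n)$. By (1), we may assume $W>0$.

*The target.* For each kept pair $(u,v)$, independently choose $z\in[k]$ uniformly, and set $t_u=o_u+z$ and $t_v=o_v+z$. Every remaining node $w$ has $t_w=d(w)+2$. Then $t_w>d(w)+1-\rho(w)\ge0$ for all $w\in V$. By (3), $F_t(C_{uv}(i,j))\subseteq\{u,v\}$.

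*The list.* A pair contributes $2k+2$ entries, each of weight $2\epsilon(\ln k)/W$:

- the positive entries $(C_{uv}(0,0),\emptyset)$ and $(C_{uv}(k,k),\{u,v\})$;
- for each $i\in[k]$, the negative entries $(C_{uv}(i,i-1),\{u\})$ and $(C_{uv}(i-1,i),\{v\})$.

Since $2k+2\le3k\le3/(8\epsilon)$, the total weight is at most $3/4$. The target accepts both positive entries, and it accepts exactly the two negative entries with $i=z$. This gives (i).

*The loss.* Fix $h\in H$ and a pair, and write $x=h_u-o_u$ and $y=h_v-o_v$. Suppose $h$ accepts both positive entries. Then $x,y\in[k]$, and $F_h(C_{uv}(i,j))\subseteq\{u,v\}$ by monotonicity. If $y\ge x$, then $h$ accepts $(C_{uv}(x,x-1),\{u\})$. If $y<x$, it accepts $(C_{uv}(x-1,x),\{v\})$. The target rejects both of these unless $x=z$.

So whenever $x\ne z$, the pair contributes at least $2\epsilon(\ln k)/W$ to the loss, through either a positive or a negative entry. Let $Y_h$ be the sum of $\ln k$ over the pairs with $x=z$. Then $\mathrm{loss}(h,t)\ge2\epsilon(1-Y_h/W)$. The events $x=z$ are independent and have probability at most $1/k$, so $\mathbb E\,e^{Y_h}\le2^{n/2}$. This gives (ii), and Lemma 3 applies. □

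**Proof of Theorem 2:** Average the bounds of Lemmas 5 and 6. □

**Matching bounds.** We now derive the proper-learning rows of Table 1.

**Theorem 3.** *In each of the following cases, $\mathcal M_{\rm prop}(\epsilon,\delta)=\Theta((\Phi+\ln(1/\delta))/\epsilon)$, and every consistent proper learner attains this order.*

*(a) $G$ is arbitrary, $\epsilon\le2^{-d_{\max}}$, and $\Phi=\sum_v\ln(d(v)+3)=\ln|H|$.*

*(b) Any two nodes have at most $s$ common neighbors, and $\Phi=\sum_v\ln(2+\min\{d(v),1/\epsilon\})$. The constants depend only on $s$.*

*(c) $G$ is drawn from $G(n,p)$ with $p=p(n)\le1/2$, and $\Phi=n\ln(2+\min\{np,1/\epsilon\})$. With probability $1-o(1)$, the statement holds for all $\epsilon,\delta$ simultaneously.*

*(d) $G$ has at most $q$ twin classes, and $\Phi=L_1$. The constants depend only on $q$. In particular, one may take $\Phi=n\ln(2+\min\{n,\ln(1/\epsilon)\})$ for the complete graph.*

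**Proof:** By Theorems 1 and 2, it suffices to show that $U=O(\Phi)$ and $\Phi=O(L_1+L_2)$. Additive terms $O(n)$ are harmless, since all four quantities are at least $n\ln2$.

(a) Clearly $U\le\Phi$. From $\lambda\ge d_{\max}\ln2$ and $\lambda\ge\ln100$ we get $d_{\max}+1\le2\lambda$. Hence $L_1\ge\sum_v\ln(2+d(v)/2)\ge\Phi-n\ln2$.

(b) Again $U\le\Phi$. The closed neighborhoods of two distinct nodes share at most $s+2$ nodes, so $\rho(v)\ge d(v)-2s-3$. Hence $\Phi\le L_2+n\ln(2s+4)$.

(c) By Chebyshev's inequality, $d_{\rm avg}\le2np+1$ with probability $1-o(1)$. Concavity then gives $U\le n\ln(2+\min\{d_{\rm avg},1/\epsilon\})=O(\Phi)$. If $np<100$, then $\Phi=O(n)$ and we are done. Otherwise it suffices to show that, with probability $1-o(1)$, at least $n/4$ nodes have private degree at least $np/10$.

Suppose $np\ge200\ln n$. For distinct $u,v,w$, the number of other nodes adjacent to $w$ but to neither $u$ nor $v$ is binomial. Its mean is $(n-3)p(1-p)^2\ge np/5$ for large $n$. By the Chernoff bound, it is below $np/10$ with probability at most $e^{-np/40}\le n^{-5}$. A union bound gives $\rho(w)\ge np/10$ for every $w$.

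Suppose instead that $100\le np<200\ln n$. The probability that some two nodes have three common neighbors is at most $n^5p^6=o(1)$. So we may assume $\rho(v)\ge d(v)-7$ for all $v$, as in (b). Fix $\lfloor n/2\rfloor$ nodes. Their numbers of neighbors among the other nodes are independent, and each is at least $np/4$ with probability at least $1-e^{-np/16}>0.99$. With probability $1-o(1)$, at least $n/4$ of them therefore have $\rho(v)\ge np/4-7\ge np/10$.

(d) Since $\tau(v)\le n$ and $d_{\max}+1\le n$, a termwise comparison gives
$$U\le L_1+\sum_v\ln\frac n{\tau(v)}\le L_1+n\ln q.$$
The last step uses concavity and $\sum_v1/\tau(v)\le q$. For the complete graph, $q=1$ and $L_1=n\ln\big(2+\frac{n-1}n\min\{n,\lambda\}\big)$. □

The exponent in (a) has the best possible order. Consider the complete bipartite graph $K_{a,n-a}$ with $2\le a\le\sqrt n$, and suppose $\lambda\le n/a$. Nodes on the large side have $\lambda d(v)/\tau(v)\le2$, so $U=O(n)$, whereas $\ln|H|\ge n\ln a$. Letting $a$ grow slowly shows that $2^{-d_{\max}}$ cannot be replaced by $2^{-o(d_{\max})}$.

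**The VC dimension.** The factors by which proper learning exceeds $n/\epsilon$ are not explained by the VC dimension, which is always linear.

**Theorem 4.** *Every graph satisfies $n\le\mathrm{VC}(H)\le\lfloor3n/2\rfloor$. The upper bound is attained whenever $\rho(v)\ge3$ for all $v$, and hence by almost all graphs.*

**Proof:** The lower bound is Lemma 2. Let $X$ be a shattered set. Some hypothesis accepts all of $X$, so $a_v(X)<b_v(X)$ for each $v$. Give $v$ two slots. Fill the first with an example $(C,D)\in X$ that has $v\notin D$ and score $a_v(X)$. Fill the second with one that has $v\in D$ and score $b_v(X)$. A slot stays empty if there is no such example. If a hypothesis gives $v$ the wrong next state on some example of $X$, then it does so on the example in exactly one of the slots of $v$.

Each example can be rejected alone, so each fills some slot. Call an example *single* if it fills only one. Suppose both slots of some $v$ hold single examples, and take a hypothesis that rejects exactly these two. No other node can be wrong anywhere on $X$, since the two examples fill no other slot. But $v$ cannot be wrong on both, a contradiction. So at most $n$ examples are single. Counting slots gives $2|X|-n\le2n$.

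Now suppose $\rho(v)\ge3$ for all $v$. Pair the nodes, and use Definition 1 with $k=3$. For a pair $(u,v)$, take the examples
$$(C_{uv}(1,1),\emptyset),\qquad(C_{uv}(2,2),\{u\}),\qquad(C_{uv}(3,3),\{u,v\}),$$
and use thresholds $(o_u+x,o_v+y)$ with $x,y\in[4]$. If a node $z$ is left over, take the example $(N[z],\{z\})$ and use $t_z\in\{d(z)+1,d(z)+2\}$.

Every threshold $t_w$ used exceeds $d(w)+1-\rho(w)$. Hence each node has next state 0 on all examples except those of its own pair, or its own example in the case of $z$. The three examples of a pair are accepted when $x,y\ge2$, when $x\le2<y$, and when $x,y\le3$, respectively. All eight labelings occur:

| $(x,y)$ | (2,3) | (1,3) | (3,3) | (2,4) | (1,1) | (1,4) | (4,4) | (4,1) |
|---|---|---|---|---|---|---|---|---|
| labels | 111 | 011 | 101 | 110 | 001 | 010 | 100 | 000 |

The example of $z$ takes either label. So $\lfloor3n/2\rfloor$ examples are shattered. By the proof of Theorem 3(c), $G(n,1/2)$ has $\rho(v)\ge n/20$ for all $v$ with probability $1-o(1)$. □

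## 4. Efficiency of Learning Algorithms

An improper learner can reject every pair whose status the sample leaves open. This avoids both the extra examples required by Theorem 2 and the computational hardness proved by Adiga et al. (2019).

**Algorithm 1** (closure learner).

1. Let $P$ be the set of positive examples in the sample. Compute $a_v(P)$ and $b_v(P)$ for all $v$.
2. Return the classifier $g$ that accepts $(C,D)$ exactly when $s_v(C)\le a_v(P)$ for all $v\notin D$ and $s_v(C)\ge b_v(P)$ for all $v\in D$.

**Theorem 5.** *On every graph, $\mathcal M(\epsilon,\delta)=\Theta((n+\ln(1/\delta))/\epsilon)$. Algorithm 1 attains this bound, and runs in time $O(m(n+|E|))$ on $m$ examples.*

**Proof:** The lower bound is (1), and the running time is that of computing the scores. The classifier $g$ accepts all of $P$. Since the target satisfies $a_v(P)<t_v\le b_v(P)$, it accepts everything that $g$ accepts. So $g$ is consistent with the whole sample.

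Let $m$ be a multiple of $4n$, and split the sample by position into $4n$ equal blocks. At most $2n$ examples suffice to attain all the values $a_v(P)$ and $b_v(P)$. Hence some $2n$ blocks, given alone to the algorithm, produce the same $g$.

For a fixed choice of $2n$ blocks, their output is independent of the other $m/2$ examples. The probability that it has error above $\epsilon$ and is consistent with those examples is at most $e^{-\epsilon m/2}$. The failure probability is therefore at most $\binom{4n}{2n}e^{-\epsilon m/2}\le16^ne^{-\epsilon m/2}$. This is at most $\delta$ once $m\ge\frac2\epsilon(n\ln16+\ln(1/\delta))$. □

Every consistent threshold vector accepts everything that $g$ accepts. So when the distribution has only positive examples, as in successor prediction, every consistent proper learner achieves the upper bound of Theorem 5. The extra cost of proper learning arises only when negative examples are present.

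## 5. Summary and Future Work

We determined the order of the unrestricted sample complexity of threshold SyDSs on every graph. For proper learners, we determined it on every graph when $\epsilon\le2^{-d_{\max}}$, and at all accuracies for random graphs, graphs with boundedly many common neighbors per pair, and graphs with boundedly many twin classes. For an arbitrary graph and larger $\epsilon$, Theorems 1 and 2 need not match, and a formula covering all such cases remains open. The constants in Lemma 4 are large, and we have not tried to optimize them. It would also be useful to know whether similar separations hold for multilayer networks, or for observations that span several time steps.
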